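# CLASSIFYING CONVEX EXTREMUM PROBLEMS OVER LINEAR TOPOLOGIES WITH OR WITHOUT SEPARATION PROPERTIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Kortanek's compound classification theorem asserts that, over spaces with the Hahn–Banach extension property, a closed convex program and its dual can occupy only 11 of 121 conceivable states. We determine the possible states over every pair of nonzero real Hausdorff topological vector spaces, $F$ for perturbations and $E$ for decisions. Programs are given by closed proper convex bifunctions with proper adjoint, and dual spaces carry their weak* topologies.

When both dual spaces are nonzero there are exactly three tables. The table has 11 states if every closed convex subset of $F\times E$ is weakly closed, 21 states if this is true of $F$ but not of $F\times E$, and 53 states otherwise. Zero dual spaces are classified separately.

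All three tables occur over spaces with the extension property, so that hypothesis does not suffice for the eleven-state theorem. The theorem can fail even when $F=E$ and every closed convex subset of $E$ is weakly closed.

## 1. Introduction

A classification theorem for a convex program (P) and its dual (P\*) lists the ways in which the two programs can jointly be consistent, bounded, or approximately so. Building on Duffin [2], Ben-Israel, Charnes and Kortanek [1] showed that 11 of 49 conceivable states occur for linear programs over cones. Homogenized programs refine the scheme to 121 states, of which again 11 occur [6], [9]. Later work has treated special classes of programs. For example, Zhang and Kortanek [15] obtain 7 compound states for geometric programming.

The closest earlier result is Theorem 7 of Kortanek [10]. It asserts the compound classification for all closed proper convex bifunctions between two spaces with the Hahn–Banach extension property (HBEP). This means that each continuous linear functional on a subspace has a continuous linear extension. Local convexity is not assumed. The following example shows that more is needed.

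**Example 1.** Let $F_\Lambda$ be the space of finitely supported real functions on an uncountable set $\Lambda$. Give it the topology generated by all linear functionals together with the $F$-norm $\sum|u_\lambda|^{1/2}$. This is a classical way to defeat local convexity (compare [8]). All linear functionals are continuous, so $F_\Lambda$ has the HBEP. The set
$$C=\Big\{u\ge0:\ \sum u_\lambda^{1/2}\ge1\Big\}$$
is closed and convex, and $0\notin C$.

Any linear functional $\ell$ is bounded above, say by $m$, on infinitely many unit vectors. The sum of $n$ of these, divided by $n^2$, is a point of $C$ where $\ell\le m/n$. Hence $\inf_C\ell\le0$.

Take $F=F_\Lambda$ and $E=\mathbb R$, and let the bifunction be the indicator of $C\times\mathbb R$. Then (P) is strongly inconsistent, while (P\*) is consistent with value 0. The tables of [10] forbid this.

We therefore ask for the correct table over an arbitrary pair of spaces. Say that a space has the *separation property* if all its closed convex subsets are weakly closed. For nonzero dual spaces and proper adjoints the answer, given in Theorem 4, is as follows.

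| Class of $(F,E)$ | Separation property | Number of states |
|---|---|---|
| I | holds for $F\times E$ | 11 |
| II | holds for $F$, fails for $F\times E$ | 21 |
| III | fails for $F$ | 53 |

*Table 0*

Every state of a class is realized over *every* such pair in the class. Consequently the separation property of the product is necessary and sufficient for the eleven-state theorem. Class I contains all pairs of locally convex spaces and all pairs of the nonconvex spaces of Gregory and Shapiro [3], which [10] cites. For these spaces Kortanek's conclusion stands. On the other hand, Theorem 5 gives a space with the separation property whose square does not even have the HBEP.

The method is to compare (P) with its weak closure. The dual program sees only the weak closure, to which the known locally convex theory applies, and this excludes the forbidden states. To realize the others, we show how any closed convex set that is not weakly closed can be used to make a program imitate one two-variable program while its weak closure imitates another.

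Sections 7 and 8 treat finite values and subvalues, improper adjoints, and zero dual spaces. The negative derivants of [10] are not considered.

## 2. Duality States over an Arbitrary Linear Topology

Throughout, $F$ and $E$ are nonzero real Hausdorff topological vector spaces. Their continuous duals $F^*$ and $E^*$ carry the weak* topologies. Any other compatible locally convex topologies on the duals give the same states, since only closures of convex sets are involved.

A closed proper convex bifunction is identified with its graph function $g:F\times E\to(-\infty,+\infty]$, which is convex, lower semicontinuous and not identically $+\infty$. With $g^*$ its conjugate, the programs are
$$\text{(P)}\quad \inf_{x\in E} g(0,x),\qquad\qquad \text{(P*)}\quad \sup_{u^*\in F^*} -g^*(-u^*,0).$$
They are perturbed by replacing $0$ with $u\in F$ and with $x^*\in E^*$, respectively. The adjoint is *proper* if $g^*\not\equiv+\infty$.

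It is convenient to define states for sets. An *upper set* is a nonempty convex set $M\subset F\times E\times\mathbb R$ that is stable under increasing the last coordinate $\xi$. Let $D$ and $N$ be its projections on $F$ and on $F\times\mathbb R$, and put
$$K=\{\theta(u,\xi,1):(u,\xi)\in N,\ \theta>0\}.$$
The *value* and *subvalue* of $M$ are
$$v(M)=\inf\{\xi:(0,\xi)\in N\},\qquad \bar v(M)=\inf\{\xi:(0,\xi)\in\operatorname{cl}N\}.$$

We use three *exact* properties:

- **CONS:** $v(M)<+\infty$.
- **UBD:** $v(M)=-\infty$.
- **HCONS:** $M$ contains a half-line with a direction of the form $(0,x,-1)$.

We also use three *asymptotic* properties:

- **AC:** $0\in\operatorname{cl}D$.
- **PAC:** $\bar v(M)<+\infty$.
- **HAC:** $(0,-1,0)\in\operatorname{cl}K$.

By rescaling $\theta$ and increasing $\xi$, HAC is equivalent to the existence of nets $(u_i,\xi_i)\in N$ and $\theta_i>0$ with
$$\theta_i\to0,\qquad \theta_iu_i\to0,\qquad \limsup\theta_i\xi_i<0. \tag{1}$$

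The *type* of $M$ is the set of those six properties that it has. Types are ordered by inclusion. The type of (P) is that of $\operatorname{epi}g$. The type of (P\*) is that of $\operatorname{epi}g^*$, with $x^*$ as the perturbation. A *compound duality state* is the pair of these two types.

We shall use the following fact about a closed convex set $S$:
$$m_i\in S,\quad 0<\theta_i\to0,\quad \theta_im_i\to d\quad\Longrightarrow\quad S+\lambda d\subset S\ \text{ for all }\lambda\ge0. \tag{2}$$
Indeed, $(1-\lambda\theta_i)m+\lambda\theta_im_i\to m+\lambda d$ for each $m\in S$.

For $M=\operatorname{epi}g$ our definitions agree with those of [10]. There INC, SINC, HINC and HSINC denote the negations of CONS, AC, HCONS and HAC. An AC program is called IAC, ABD or AUBD according as its subvalue is $+\infty$, finite or $-\infty$. By (2), HCONS says that the recession function satisfies $(g0^+)(0,x)\le-1$ for some $x$.

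The definition of HAC in [10] also admits pairs $(u,\theta)$ with $\theta=0$ and $(g0^+)(u,x)\le-1$. These add nothing. For $m\in M$ we then have $\theta m+(u,x,-1)\in\theta M$ for all $\theta>0$, so $(u,-1,0)\in\operatorname{cl}K$ already.

**PROPOSITION 1.** *For any vector topologies on $F$ and $E$, Hausdorff or not, a closed upper set has one of the eleven types of Table 1.*

| Type $t$ | Asymptotic part | Exact part | $t^*$ | $(i,j)$ |
|---|---|---|---|---|
| 4 | none | none | 8 | (0,0) |
| 3 | AC | none | 7 | (1,0) |
| 2 | AC, PAC | none | 5 | (1,1) |
| 1 | AC, PAC | CONS | 1 | (2,1) |
| 6 | HAC | none | 9 | (0,2) |
| 10 | HAC | HCONS | 10 | (0,4) |
| 11 | AC, PAC, HAC | none | 11 | (1,2) |
| 9 | AC, PAC, HAC | HCONS | 6 | (1,4) |
| 5 | AC, PAC, HAC | CONS | 2 | (2,2) |
| 7 | AC, PAC, HAC | CONS, UBD | 3 | (2,3) |
| 8 | AC, PAC, HAC | CONS, UBD, HCONS | 4 | (2,4) |

*Table 1. Type $t$ is that of (P) in state $t$ of [10]. The last two columns are used in Sections 4 and 5.*

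*Proof.* Clearly UBD ⇒ CONS ⇒ PAC ⇒ AC. Dividing the points of a half-line by their parameter shows that HCONS ⇒ HAC. By (2), CONS and HCONS together imply UBD.

If $\bar v(M)=-\infty$, there is a net in $N$ with $u_i\to0$ and $\xi_i\to-\infty$, and $\theta_i=-1/\xi_i$ satisfies (1). In particular UBD ⇒ HAC.

If HAC holds, (2) shows that $\operatorname{cl}N$ contains $D\times\mathbb R$, and hence $(\operatorname{cl}D)\times\mathbb R$. Thus AC and HAC together imply $\bar v(M)=-\infty$, and so PAC. These implications leave only the listed types. ∎

## 3. The Separation Property

A space has the separation property exactly when, for each convex set $C$ with $0\notin\operatorname{cl}C$, some continuous linear functional is at least 1 on $C$. The property therefore passes to subspaces, and the classes of Table 0 are exclusive and exhaustive.

It also implies the HBEP. Let $\psi\ne0$ be continuous on a subspace. A continuous functional that is at least 1 on $\{\psi=1\}$ restricts to $c\psi$ with $c\ge1$, and division by $c$ gives an extension.

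**PROPOSITION 2.** *Suppose $X$ has the separation property, and the topology of $Y$ is coarser than or equal to a locally convex topology $\mu$ with the same continuous linear functionals. Then $X\times Y$ has the separation property.*

*Proof.* Let the convex set $C$ miss a neighborhood $U\times W_0$ of the origin. Choose a convex $\mu$-open neighborhood $W\subset W_0$ of 0. The convex set
$$\{x:(x,y)\in C\text{ for some }y\in W\}$$
misses $U$, so some $\ell\in X^*$ is at least 1 on it. Hence $C$ misses $\{\ell<1\}\times W$. This is a neighborhood of 0 for the locally convex topology $\sigma(X,X^*)\times\mu$, whose dual is $X^*\times Y^*$. The ordinary separation theorem now applies. ∎

In particular, $X\times\mathbb R^n$ has the separation property if and only if $X$ does. The hypothesis on $Y$ covers the topologies of [3], which lie between a weak topology and the corresponding Mackey topology.

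## 4. Restricting the States by Weak Closure

Let $M=\operatorname{epi}g$, and let $M^w$ be its weak closure. Write $s$ for the type of $M$. Write $t$ for the type of $M^w$, *computed in the weak topologies*, as its subvalue will also be.

We use the Fenchel–Moreau theorem in the following form [14, Sections 2.2–2.3]. On a locally convex space, a closed proper convex function has a continuous affine minorant. The biconjugate of any proper convex function with such a minorant is its lower semicontinuous hull. The non-Hausdorff case follows on factoring out the closure of $\{0\}$.

The first theorem is the known locally convex classification [1], [10]. We include a proof so that nothing depends on the hypotheses of [10].

**THEOREM 1.** *If the adjoint is proper, (P\*) has the type $t^*$ given in Table 1. If (P\*) is CONS, its value is $\bar v(M^w)$. If the adjoint is proper and $M^w$ is CONS, the subvalue of (P\*) is $v(M^w)$.*

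*Proof.* We first show, without assuming that the adjoint is proper, that

(a) (P\*) is CONS if and only if $M^w$ is not HAC.

The inequality $g^*(u^*,0)\le\beta$ says that $\xi-\langle u,u^*\rangle+\beta\theta\ge0$ on the cone $K$ of $M^w$. A continuous functional that is nonnegative on this cone and negative at $(0,-1,0)$ has exactly this form after scaling. So (a) is the separation theorem.

Now let the adjoint be proper. Then $M^w=\operatorname{epi}f$, where $f=g^{**}$, and $f$ and $g^*$ are proper and conjugate to each other.

(b) (P\*) is HCONS if and only if $M^w$ is not AC.

By the definition of the conjugate, $(u^*,0,-1)$ is a recession direction of $\operatorname{epi}g^*$ exactly when $\langle u,u^*\rangle\le-1$ for all $(u,x)\in\operatorname{dom}f$. So (b) also follows by separation.

(c) (P\*) is UBD if and only if $M^w$ is neither HAC nor PAC.

Put $\varphi(u)=\inf_x f(u,x)$, so that $\varphi^*=g^*(\cdot,0)$. If (P\*) is CONS, then $\varphi$ has a continuous affine minorant, and the value of (P\*) is $\varphi^{**}(0)=\bar v(M^w)$. Together with (a), this proves (c) and the second assertion.

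Interchange $f$ and $g^*$. This gives the third assertion and three further equivalences:

- (P\*) is HAC exactly when $M^w$ is not CONS.
- (P\*) is AC exactly when $M^w$ is not HCONS.
- (P\*) is neither HAC nor PAC exactly when $M^w$ is UBD.

In the presence of HAC, the properties PAC and AC are equivalent. Thus all six properties of (P\*) are determined by $t$, and the result is the column $t^*$. ∎

**THEOREM 2.** *One always has $s\subset t$. If $F$ has the separation property, then $s$ and $t$ have the same asymptotic part and $\bar v(M)=\bar v(M^w)$. If $F\times E$ has the separation property, then $M=M^w$ and $s=t$.*

*Proof.* Each of the six properties survives enlarging the set and weakening the topology. Hence $s\subset t$.

Form the convex sets $D,N,K$ for $M$ and for $M^w$. Projections and scalar multiplication are weakly continuous, so corresponding sets have the same weak closures. If $F$ has the separation property, Proposition 2 shows that these are also the closures of the sets for $M$ in the original topologies. They determine the asymptotic part and the subvalue.

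If $F\times E$ has the separation property, so do $F$ and $F\times E\times\mathbb R$. Then $M=M^w$, and the exact parts agree as well. ∎

## 5. Programs with Prescribed Weak Closures

### 5.1 A nested family of models

Consider programs with a real perturbation $p$ and a real decision $q$. Define closed convex sets $D_0\subset D_1\subset D_2$ by
$$D_2=[0,1]\times[0,\infty),\qquad D_1=\{(p,q)\in D_2:pq\ge1\},\qquad D_0=\{1\}\times[1,\infty).$$
On $D_2$ define closed convex functions $h_0\ge h_1\ge\dots\ge h_4$ by
$$h_0=1/p,\qquad h_1=0,\qquad h_2=-\sqrt{pq},\qquad h_3=-\sqrt q,\qquad h_4=-1-q,$$
where $1/0=+\infty$. The use of $\sqrt{pq}$ to create a duality gap is classical; compare [13].

For each type $s$, let $A_s\subset\mathbb R^3$ be the epigraph of $h_j$ restricted to $D_i$, with $(i,j)$ as in Table 1.

**PROPOSITION 3.** *The set $A_s$ has type $s$, and $s\subset t$ implies $A_s\subset A_t$.*

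*Proof.* The model is AC exactly when $i\ge1$, and CONS exactly when $i=2$. When it is AC, it is PAC exactly when $j\ge1$, as the points $(p,1/p)$ show. It is UBD exactly when $i=2$ and $j\ge3$, and HCONS exactly when $j=4$.

For $j\le1$ the function is nonnegative, so HAC fails. For $j\ge2$ it is unbounded below on $p=1$, so (1) holds. This identifies the types.

The index $i$ counts how many of AC and CONS belong to $s$. The index $j$ is the position of the last member of the list PAC, HAC, UBD, HCONS that belongs to $s$, or 0 if there is none. Both indices increase with $s$, which gives the inclusion. ∎

### 5.2 Transferring a pair of models

Assume $F^*\ne\{0\}$ and $E^*\ne\{0\}$. Then there are topological decompositions $F=F_0\times\mathbb R$ and $E=E_0\times\mathbb R$. Write $u=(u_0,p)$ and $x=(x_0,q)$, and put $Z=F_0\times E_0$. A point of $F\times E\times\mathbb R$ becomes $(z,y)$, with $z\in Z$ and $y=(p,q,\xi)\in\mathbb R^3$.

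Let $B\subset\mathbb R^3$ be an upper set. Directly from the definitions, $\{0\}\times B$ and $Z\times B$ have the type, value and subvalue of $B$, in both the original and the weak topologies. By monotonicity, so does every upper set between them.

**THEOREM 3.** *Let $F^*$ and $E^*$ be nonzero, and let $A\subset B$ be closed upper sets in $\mathbb R^3$. Suppose that $A$ is the epigraph of a proper function, that $p\ge0$ on $B$, and that $p>0$ somewhere on $B$.*

*(a) If $F$ lacks the separation property, there is a closed proper convex $g$ whose epigraph $M$ has the type, value and subvalue of $A$, and satisfies*
$$\{0\}\times B\subset M^w\subset Z\times B. \tag{3}$$

*(b) If $F\times E$ lacks the separation property, there is a closed proper convex $g$ whose epigraph $M$ satisfies (3) and has the exact part and value of $A$. Its asymptotic part and subvalue lie between those of $A$ and $B$.*

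*In both cases the adjoint is proper if $B$ is the epigraph of a proper function, and improper if $B$ contains a vertical line.*

*Proof.* Let $Z_0=F_0\times\{0\}$ in case (a), and $Z_0=Z$ in case (b). By Proposition 2, $Z_0$ lacks the separation property. Choose a closed convex set $C\subset Z_0$ that does not contain 0 but has 0 in its weak closure.

Let $V$ be an open balanced neighborhood of 0 in $Z_0$ that misses $C$, and put $\gamma(z)=\inf\{a>0:z\in aV\}$. The function $\gamma$ is finite and positively homogeneous. Since $\gamma\le a$ on the open set $aV$, it is locally bounded and tends to 0 at the origin. Define the closed convex cone
$$\Gamma=\operatorname{cl}\{(rc,r):c\in C,\ r\ge0\}\subset Z_0\times[0,\infty).$$
If $r>a>0$ and $c\in C$, then $rc\notin aV$, because $V$ is balanced. So the open set $aV\times(a,\infty)$ misses $\Gamma$, and therefore
$$(z,r)\in\Gamma\quad\Longrightarrow\quad r\le\gamma(z). \tag{4}$$

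Let $d(y)$ be the Euclidean distance from $y$ to $A$. Put $\omega(p,r)=r$ in case (a), and $\omega(p,r)=\sqrt{pr}$ in case (b). Define
$$M=\{(z,y)\in Z_0\times B:\ d(y)\le\omega(p,r)\text{ for some }r\text{ with }(z,r)\in\Gamma\}. \tag{5}$$
Clearly
$$\{0\}\times A\subset M\subset Z\times B. \tag{6}$$

*Step 1: $M$ is the epigraph of a closed proper convex function.* It is convex because $d$ is convex and $\omega$ is concave. It is an upper set because $B$ is one and $d$ is nonincreasing in $\xi$.

Along a convergent net in $M$, the corresponding numbers $r$ are eventually bounded, by (4) and local boundedness of $\gamma$. Passing to a subnet on which they converge shows that the limit lies in $M$. So $M$ is closed.

The set $A$ lies above the graph of an affine function, so $d(p,q,\xi)\to\infty$ as $\xi\to-\infty$. By (4), each vertical section of $M$ is bounded below.

*Step 2: the weak closure.* Let $y\in B$ have $p>0$, and choose $r$ with $\omega(p,r)\ge d(y)$. Then $rC\times\{y\}\subset M$, so $(0,y)\in M^w$. Such points $y$ are dense in $B$ by convexity. Since $Z\times B$ is weakly closed, (3) follows.

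The assertions about the adjoint follow from (3), since $g^*$ is proper exactly when $M^w$ lies above the graph of a continuous affine function.

*Step 3: the exact part.* If $(z,y)\in M$ has $u=0$, then $d(y)=0$. In case (a) this follows from (4), and in case (b) from $p=0$. With (6), this gives $v(M)=v(A)$.

Suppose that $(z+\lambda z',y+\lambda y')\in M$ for all $\lambda\ge0$, where the direction has $F$-component 0 and last coordinate $-1$. In case (a), $z'=0$, so $d(y+\lambda y')$ is bounded. In case (b), $p$ is constant and
$$\gamma(z+\lambda z')=\lambda\gamma(z'+z/\lambda)=O(\lambda),$$
so $d(y+\lambda y')=O(\sqrt\lambda)$.

In either case there are $a_\lambda\in A$ with $a_\lambda/\lambda\to y'$ as $\lambda\to\infty$. By (2), $A$ is HCONS. The converse follows from (6).

*Step 4: the asymptotic part.* In case (b), the assertion follows from (6). In case (a), we have $d(y)\le\gamma(z)$ on $M$, and $z=(u_0,0)$. Given a net $(z_i,y_i)$ in $M$, let $a_i$ be the point of $A$ nearest to $y_i$.

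If $u_i\to0$, then $|a_i-y_i|\le\gamma(z_i)\to0$. Thus AC passes from $M$ to $A$, and $\bar v(A)\le\bar v(M)$.

If $\theta_iu_i\to0$, then $\theta_i|a_i-y_i|\le\gamma(\theta_iz_i)\to0$. Thus (1) passes from $M$ to $A$. The converse statements follow from (6). ∎

## 6. The Compound Classification Theorem

In Table 2 the row is the type $s$ of (P). A column is headed by the type $t$ of the weak closure, followed in parentheses by the type $t^*$ of (P\*).

| $s$ | 4 (8) | 3 (7) | 2 (5) | 1 (1) | 6 (9) | 10 (10) | 11 (11) | 9 (6) | 5 (2) | 7 (3) | 8 (4) |
|---|---|---|---|---|---|---|---|---|---|---|---|
| **4** | I | III | III | III | III | III | III | III | III | III | III |
| **3** | 0 | I | III | III | 0 | 0 | III | III | III | III | III |
| **2** | 0 | 0 | I | II | 0 | 0 | III | III | III | III | III |
| **1** | 0 | 0 | 0 | I | 0 | 0 | 0 | 0 | III | III | III |
| **6** | 0 | 0 | 0 | 0 | I | II | III | III | III | III | III |
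| **10** | 0 | 0 | 0 | 0 | 0 | I | 0 | III | 0 | 0 | III |
| **11** | 0 | 0 | 0 | 0 | 0 | 0 | I | II | II | II | II |
| **9** | 0 | 0 | 0 | 0 | 0 | 0 | 0 | I | 0 | 0 | II |
| **5** | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | I | II | II |
| **7** | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | I | II |
| **8** | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | I |

*Table 2*

**THEOREM 4.** *Fix real Hausdorff topological vector spaces $F$ and $E$ with nonzero duals. The compound duality states of closed proper convex bifunctions on $F\times E$ with proper adjoint are exactly:*

1. *the 11 cells marked I, if $F\times E$ has the separation property;*
2. *the 21 cells marked I or II, if $F$ has it and $F\times E$ does not;*
3. *the 53 nonzero cells, if $F$ does not have it.*

The proof is in Appendix 1.

**COROLLARY 1.** *For spaces with nonzero duals, the eleven-state classification holds if and only if $F\times E$ has the separation property. All three tables occur with $F$, $E$ and $F\times E$ having the HBEP.*

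*Proof.* The first assertion is immediate. The pairs $(\mathbb R,\mathbb R)$, $(\mathbb R,F_\Lambda)$ and $(F_\Lambda,\mathbb R)$ belong to classes I, II and III, respectively. All linear functionals on these spaces and their products are continuous. ∎

**COROLLARY 2.** *Let $F$ and $E$ be complete metrizable spaces with nonzero duals. The number of states in Theorem 4 is 11 if both are locally convex, 21 if only $F$ is, and 53 if $F$ is not.*

*Proof.* The separation property implies the HBEP. By Kalton's theorem [7], a complete metrizable topological vector space with the HBEP is locally convex. ∎

One might try to repair [10] by assuming the separation property for each of $F$ and $E$. This also fails.

**THEOREM 5.** *There is a Hausdorff topological vector space $X$ of countable dimension that has the separation property, while $X\times X$ does not have the HBEP. Hence $(X,X)$ belongs to class II.*

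The construction is in Appendix 2. By Proposition 2, $X$ is not of the Gregory–Shapiro kind, yet it forms a pair of class I with every locally convex space.

## 7. Values and Subvalues

The three classes also determine the numerical relations between the programs. Let $a,\bar a$ be the value and subvalue of (P), and let $b,\bar b$ be those of the maximization problem (P\*).

**THEOREM 6.** *Let $F^*$ and $E^*$ be nonzero. The quadruples of finite numbers $(a,\bar a,b,\bar b)$ that occur are exactly those satisfying*
$$b\le\bar a\le a,\qquad b\le\bar b\le a,$$
*together with $\bar a=b$ in class II, and with both $\bar a=b$ and $\bar b=a$ in class I.*

*Proof.* By Theorem 1, $b=\bar v(M^w)$ and $\bar b=v(M^w)$. Necessity follows from $M\subset M^w$ and Theorem 2.

For $\alpha\ge\beta$, let $A(\alpha,\beta)$ be the epigraph of $\max\{\beta,\alpha-\sqrt{pq}\}$ on $D_2$. Its value is $\alpha$ and its subvalue is $\beta$. The inequalities give $A(a,\bar a)\subset A(\bar b,b)$. Apply Theorem 3(a) to this pair in class III, and Theorem 3(b) in class II. In class I take $M=Z\times A(a,\bar a)$. ∎

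## 8. Improper Adjoints and Zero Dual Spaces

**THEOREM 7.** *Let $F^*$ and $E^*$ be nonzero, and let $g$ range over the closed proper convex functions on $F\times E$. In class I the adjoint is always proper. In class II, the types of (P) that occur with $g^*\equiv+\infty$ are exactly the seven containing HAC. In class III, all eleven types occur with $g^*\equiv+\infty$.*

*Proof.* In class I, $g$ is weakly closed and so has a continuous affine minorant. In class II, if $M$ is not HAC, then neither is $M^w$. Statement (a) in the proof of Theorem 1 then makes (P\*) consistent.

For existence, take $A=A_s$ and $B=D_i\times\mathbb R$, where $D_i$ is the domain of the model. In class III apply Theorem 3(a). If $s$ contains HAC, then $A$ and $B$ have the same asymptotic part, and Theorem 3(b) gives the result in class II. ∎

It remains to treat spaces such as $L^p[0,1]$ with $0<p<1$.

**THEOREM 8.** *Let $F$ and $E$ be nonzero Hausdorff spaces, at least one with zero dual. The states with proper adjoint are exactly those listed for the class of $(F,E)$ in Theorem 4 that also satisfy*
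$$t\in\{1,7,8\}\ \text{ if }F^*=\{0\},\qquad t\in\{1,3,4\}\ \text{ if }E^*=\{0\}.$$

*Proof.* Theorems 1 and 2 do not require nonzero duals, so the restrictions for the class remain valid.

If $F^*=\{0\}$, then $M^w$ is invariant under translation by $F$. Hence $v(M^w)=\bar v(M^w)<+\infty$, which gives $t\in\{1,7,8\}$.

If $E^*=\{0\}$, then $M^w$ is invariant under translation by $E$. Its projection on $F\times\mathbb R$ is therefore weakly closed, and again $v(M^w)=\bar v(M^w)$. A proper adjoint now means that (P\*) is CONS, so $M^w$ is not HAC. This gives $t\in\{1,3,4\}$.

For existence, suppose first that $F^*=\{0\}\ne E^*$. Then $F$ is infinite dimensional and the class is III. Let $s\subset t$ with $t\in\{1,7,8\}$. Over the pair $(\mathbb R^2,E)$, use (5) with
$$Z_0=F_0=\mathbb R,\qquad \Gamma=\{(r,r):r\ge0\},\qquad \omega=r,\qquad A=A_s,\qquad B=A_t.$$
Here (4) holds with $\gamma=|\cdot|$. Steps 1, 3 and 4 of Theorem 3 therefore give an epigraph of type $s$, and its projection on the $y$-space is $A_t$.

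Embed $\mathbb R^2$ as a subspace of $F$. It is closed, so closedness and the type are preserved. Let $B'$ be the projection of $A_t$ on the $(q,\xi)$-plane. This is the epigraph on $q\ge0$ of $0$, $-\sqrt q$ or $-1-q$, according as $t=1,7,8$. Now
$$F\times\{0\}\times B'\subset M^w\subset F\times E_0\times B'.$$
Thus $M^w$ has type $t$, and the adjoint is proper.

Finally let $E^*=\{0\}$. Start with an example over $(F,\mathbb R)$ having $t\in\{1,2,3,4\}$, and embed $\mathbb R$ as a line in $E$. This does not change $s$, $N$ or $g^*(\cdot,0)$. So the adjoint stays proper and $t$ keeps its asymptotic part. By the restriction already proved, $t=2$ becomes $t=1$, and the other three types are unchanged. Theorem 4 and the preceding case supply all the examples needed. In class II, the cell $(s,t)=(2,1)$ comes from $(2,2)$. ∎

The cell $(s,t)=(2,1)$ thus occurs over every pair outside class I. Hence the equivalence in Corollary 1 holds for all nonzero Hausdorff spaces.

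## Appendix 1. Proof of the Compound Classification Theorem

**The impossible states.** By Theorem 1, the compound state is $(s,t^*)$. By Theorem 2, $s\subset t$. Table 1 shows that the pairs with $s\subset t$ are exactly the nonzero cells of Table 2. Row by row, they number
$$11+8+7+4+7+3+5+2+3+2+1=53.$$

In class II, the types $s$ and $t$ must also have the same asymptotic part. They therefore lie together in one of the groups
$$\{4\},\quad\{3\},\quad\{2,1\},\quad\{6,10\},\quad\{11,9,5,7,8\}.$$
This leaves the $1+1+3+3+13=21$ cells marked I or II. In class I, $s=t$, which leaves the diagonal.

**The possible states.** Let $s\subset t$. By Proposition 3, the sets $A=A_s$ and $B=A_t$ satisfy the hypotheses of Theorem 3.

In class III, part (a) gives a bifunction with proper adjoint whose epigraph has type $s$. By (3), its weak closure has type $t$.

In class II, part (b) gives the same conclusion whenever $s$ and $t$ have the same asymptotic part.

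In class I, take $M=Z\times A_s$. In every case Theorem 1 supplies the type of (P\*). ∎

## Appendix 2. A Space with the Separation Property Whose Square Lacks the HBEP

We prove Theorem 5. Suprema of topologies with zero dual were studied by Peck and Porta [12]. The idea of joining such a topology to a weak topology appears in Kąkol's work on compatible topologies [4]; see also [5]. Here the weak topology is chosen by a Bernstein-type induction, so that it separates all closed convex sets while omitting one prescribed functional.

**Step 1: a topology with zero dual.** Let $Y$ be the space of complex-valued dyadic step functions on $[0,1)$, regarded as a real vector space. It has a countable basis $b_1,b_2,\dots$. Give it the $F$-norm
$$\|x\|=\int_0^1|x|^{1/2}.$$
Each $x$ is the average of the $2^n$ functions $2^nx\mathbf 1_I$, where $I$ runs over the dyadic intervals of length $2^{-n}$. Their $F$-norms tend uniformly to 0. So every ball about 0 has convex hull $Y$, and no nonzero linear functional is continuous.

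Let $Y^\#$ be the real algebraic dual, with the topology of pointwise convergence. It is isomorphic to $\mathbb R^{\mathbb N}$. Let $J$ be multiplication by the imaginary unit on $Y$. The map $\ell\mapsto\ell\circ J$ makes $Y^\#$ a complex vector space.

Fix $\psi\in Y^\#$ with $\psi\ne0$ and $\psi(\mathbf 1)=0$. Then $Sx=x+\psi(x)\mathbf 1$ is a real linear automorphism of $Y$. The $F$-norm $\|Sx\|$ defines a Hausdorff vector topology $\rho$ with zero dual.

The function $SJx-JSx$ is constant, with imaginary part $-\psi(x)$. Since $J$ preserves $\|\cdot\|$,
$$|\psi(x)|^{1/2}\le\|SJx\|+\|Sx\|. \tag{7}$$

**Step 2: choice of functionals.** Call a closed convex set $Q\subset Y^\#$ *large* if its real span is infinite dimensional. We claim that this span then has dimension at least $\mathfrak c$, the cardinality of the continuum.

Take linearly independent $q_0,q_1,\ldots\in Q$. For $n\ge1$ choose $0<\varepsilon_n\le2^{-n}$ with $\varepsilon_n|(q_n-q_0)(b_j)|\le2^{-n}$ for all $j\le n$. Then
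$$Ta=\sum_{n\ge1}a_n\varepsilon_n(q_n-q_0)$$
defines a continuous linear map $T:\ell^\infty\to Y^\#$. We have $q_0+Ta\in Q$ whenever all $a_n\in[0,1]$, so the range of $T$ lies in the span of $Q$. The range is algebraically isomorphic to the infinite-dimensional Banach space $\ell^\infty/\ker T$. Every such space has dimension at least $\mathfrak c$ [11], which proves the claim.

Since $Y^\#$ is second countable, the large sets can be listed as $Q_\alpha$, $\alpha<\mathfrak c$. Inductively choose $\ell_\alpha\in Q_\alpha$ outside the complex span of $\psi$ and the earlier $\ell_\beta$. This is possible because that span has real dimension less than $\mathfrak c$. The complex span $L$ of all the $\ell_\alpha$ satisfies
$$L\text{ meets every large set},\qquad L\circ J=L,\qquad \psi\notin L. \tag{8}$$

**Step 3: separation of $\rho$-closed convex sets.** Let $C$ be nonempty, convex and $\rho$-closed, with $0\notin C$. We show that some $\ell\in L$ is at least 1 on $C$.

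Every $\rho$-neighborhood of 0 contains a convex, balanced, absorbing set of the form $\{\sum a_nb_n:|a_n|\le\delta_n\}$. It suffices to choose $\delta_n>0$ with $\sum\|S(\delta_nb_n)\|$ small. Thus $C$ is closed in the finest locally convex topology. It is therefore an intersection of half-spaces $\{\ell\ge c\}$ with $\ell\in Y^\#$, and the closed convex set
$$Q=\{\ell\in Y^\#:\ell\ge1\text{ on }C\}$$
contains some $\ell'$.

If $\ell$ is bounded below on $C$, then $\ell+n\ell'\in Q$ for large $n$, so $\ell$ lies in the span of $Q$. Consequently $C+H=C$, where $H=\bigcap_{\ell\in Q}\ker\ell$.

Suppose $Q$ is not large. Then $H$ has finite codimension. The quotient of $(Y,\rho)$ by the closure of $H$ is Hausdorff and finite dimensional, and has zero dual. It is therefore zero, and $H$ is dense. This forces $C=Y$, a contradiction. So $Q$ is large and meets $L$.

**Step 4: the space.** Let $X$ be $Y$ with the supremum of the topologies $\rho$ and $\sigma(Y,L)$.

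Let $C$ be convex, with 0 outside its closure in $X$. Then $C\cap W\cap U=\emptyset$ for some $\rho$-open neighborhood $U$ of 0 and some convex $\sigma(Y,L)$-neighborhood $W$ of 0. If $C\cap W$ is nonempty, apply Step 3 to its $\rho$-closure. This gives $\ell\in L$ such that $C$ misses $W\cap\{\ell<1\}$. In either case, 0 is outside the $\sigma(Y,L)$-closure of $C$.

By translation, every closed convex subset of $X$ is $\sigma(Y,L)$-closed. Applied to kernels of continuous functionals, this gives $X^*=L$. Hence $X$ has the separation property.

**Step 5: the square.** By (7), the functional $(x,Jx)\mapsto\psi(x)$ is continuous on the graph of $J$ in $X\times X$. A continuous linear extension would give $\psi=\ell'+\ell''\circ J$ with $\ell',\ell''\in L$, contrary to (8). So $X\times X$ lacks the HBEP, and hence the separation property. ∎
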